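# Bounded Residuals Replace Minima Stability: Every-Iterate Bounds on Outlier Fitting for Single-Sample SGD in Two-Layer ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The theory of stable minima explains why large step sizes resist corrupted labels, but only at parameters whose Hessian eigenvalues are assumed to be at most $2/\eta$. We prove guarantees for the training run itself, with no spectral assumption. The algorithm is unmodified single-sample SGD, sampled with replacement, on the squared loss of a two-layer ReLU network.

Take any inputs in the unit ball, any labels, any width and any step size $\eta$. With probability $1-\delta$, a data-weighted path norm is $O(F_{\rm init}+1/\eta+R\log(e/\delta))$ at every iterate before some residual exceeds $R$. Here $F_{\rm init}$ measures the initial neuron outputs and is zero if the output weights start at zero. The bound does not depend on the number of steps, the sample size or the dimension.

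Now let the inputs be uniform on an $m$-dimensional ball, with a fixed teacher of bounded variation and random-sign outliers of fixed rate and amplitude. The following hold with high probability, up to logarithmic factors.

- If $F_{\rm init}+1/\eta\le n^\gamma$ with $\gamma<(m+3)/(2m)$, SGD cannot bring its interior loss down to half the teacher's unless its training loss has first reached $n^{3/m}$.
- For fixed $\eta$, $F_{\rm init}$ and $R$, the full-sample loss falls below the teacher's by at most $n^{-2/(m+5)}$ at every iterate before a residual exceeds $R$. For $m\ge3$ this improves to $n^{-2/(m+1)}$ outside $O(n\log n)$ iterates. The published rate for stable minima is $n^{-1/(2m+4)}$.

We do not prove that the residuals stay bounded, or that SGD reaches the teacher's loss.

## 1 Introduction

A wide ReLU network can fit wrong labels, and a large step size is widely thought to stop it from doing so. The standard explanation has two parts. Gradient descent is linearly stable only at minima where $\lambda_{\max}(\nabla^2L_n)\le2/\eta$ (Wu et al., 2018). For two-layer networks, this inequality bounds a weighted path norm (Mulayoff et al., 2021; Nacson et al., 2023). Generalization bounds follow (Qiao et al., 2024; Liang et al., 2025; 2026). Anonymous (2026) derives a floor on the training loss under sparse outliers: on well-surrounded samples, a stable network with bounded outputs beats the teacher by at most $\widetilde O(n^{-(m+3)/(2m+3)})$.

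These theorems describe a set of parameters. That training stays in the set is a hypothesis, and linear stability does not supply it. With corrupted labels a run need not converge, and it may cross the spectral threshold (Cohen et al., 2021). In the full-batch experiments of Anonymous (2026), 117 of the 360 squared-loss endpoints with verified spectral bounds lie above the threshold, yet all belong to the function class that stability predicts.

This suggests a question about the run: can an algorithm travel from a simple network to one that fits the outliers while its predictions remain under control? We answer it for single-sample SGD, with no limit on the running time.

**Informal version of Theorems 2 and 3.** *Train a two-layer ReLU network by single-sample SGD on the squared loss, with inputs in the unit ball and output weights initialized at zero. With high probability, until some residual exceeds $R$, a weighted path norm of every iterate is of order at most $1/\eta+R$, up to a logarithm. For uniform inputs, a teacher of bounded variation and random-sign outliers, every iterate obeys a loss floor in the interior of the ball. Its remainder is $\widetilde O(n^{-(m+3)/(2m+3)})$ times a sublinear power of $1+1/\eta+R_t$, where $R_t$ is the largest residual seen so far.*

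Earlier work assumes both a spectral bound and an output bound. An output bound at a single parameter gives no floor, since every interpolant satisfies one. Imposed along an SGD run with small initial neuron outputs, it makes the spectral bound unnecessary.

The proof uses an exact property of the update: in one step, all neurons move the prediction in the same direction at every input. A group of samples on which the neurons are jointly large therefore amplifies any residual drawn from it. Since samples are drawn uniformly, the residuals on that group must either exceed $R$ or have a bounded sum over time. A bounded sum leaves the neurons almost no room to grow.

Corruption strengthens the conclusion. Unfitted outliers keep moving the output bias, which disturbs even the samples that have been fitted. This controls the neurons near the boundary of the data, where the stability budget is weakest, and gives the full-sample rates of Section 3.4.

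**Related work.** The closest dynamical result is that of Wu & Su (2023). They bound the Hessian trace at linearly stable global minima of SGD and deduce a path-norm bound for bias-free networks. They also prove an escape estimate in expectation, for a smooth loss, under an alignment assumption and with Taylor remainders. Chemnitz & Engel (2025) characterize stability near global minima by a Lyapunov exponent. Our bounds need no nearby minimum and no expansion.

The link between excess curvature and loss spikes is known from work on catapults (Lewkowycz et al., 2020; Zhu et al., 2024; Gess & Heydecker, 2026) and on the edge of stochastic stability (Andreyev & Beneventano, 2024). Existing bounds along a trajectory accumulate with the steps or the losses (Hardt et al., 2016; Wang & Ma, 2022), or are expressed through a random attractor (Tuci et al., 2026). Ours depend on the past through one maximum.

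**Roadmap.** Section 2 fixes the model, Section 3 states the results, and Section 4 discusses their scope. The appendices contain the proofs.

## 2 Setup

The inputs $X_1,\dots,X_n$ lie in the closed unit ball $\mathbb B\subset\mathbb R^m$, and the responses $Y_i$ are real. The network has arbitrary width $K$:
$$f_\theta(x)=\sum_{k=1}^Kv_k(w_k^\top x-b_k)_++\beta .$$
Write
$$z_{ki}:=w_k^\top X_i-b_k,\qquad r_i:=f_\theta(X_i)-Y_i,\qquad g_{ij}:=1+X_i^\top X_j\in[0,2].$$
The training loss is $L_n(\theta):=n^{-1}\sum_ir_i^2$.

### 2.1 Data and sparse outliers

Theorems 2 and 5 hold for arbitrary data. The loss floors use the corruption model of Anonymous (2026):
$$Y_i=f_0(X_i)+\xi_i,\qquad \xi_i=AB_iS_i. \tag{1}$$
Here $f_0$ is the teacher, $A>0$, $B_i\sim\mathrm{Bernoulli}(\varepsilon)$ with $\varepsilon>0$, and $S_i$ is a uniform sign. All $B_i$ and $S_i$ are independent of one another, of the inputs and of the initialization.

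For a nonempty set $J$ of samples, let $L_J$, $E_J$ and $\hat\varepsilon_J$ be the averages over $J$ of $r_i^2$, $(f_\theta(X_i)-f_0(X_i))^2$ and $B_i$. For the full sample we write $L_n$, $E_n$ and $\hat\varepsilon_n$. The teacher's loss on $J$ is the *corruption energy* $A^2\hat\varepsilon_J$.

A function has *variation at most $V$* on a set if it agrees there with an affine function plus $\int(u^\top x-s)_+\,d\nu(u,s)$. Here $\nu$ is a signed measure on $\mathbb S^{m-1}\times[-1,1]$ of total variation at most $V$.

### 2.2 Training

The indices $I_0,I_1,\dots$ are i.i.d. uniform on $\{1,\dots,n\}$, independent of the data and of $\theta_0$. All parameters are trained:
$$\theta_{t+1}=\theta_t-2\eta\,r_{I_t}(t)\,\nabla_\theta f_{\theta_t}(X_{I_t}),\qquad\eta>0. \tag{2}$$
The ReLU derivative at zero is taken to be zero, so samples may lie on kinks. An argument $(t)$ means evaluation at $\theta_t$. The *running envelope* is the largest residual seen so far:
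$$R_t:=\max_{s\le t}\max_{i\le n}|r_i(s)|.$$

## 3 Main Results

### 3.1 What the bounds control

**Definition 1 (Mass and pair-weighted path norm).** The *mass* at sample $i$ is
$$F_i(\theta):=\sum_k|v_k|(z_{ki})_+,$$
and $F_{\rm init}:=\max_iF_i(\theta_0)$. For $H\ge1$, write $i\sim j$ if $g_{li}\le Hg_{lj}$ and $g_{lj}\le Hg_{li}$ for every $l$. Set
$$\|\theta\|_H:=\frac1{n^2}\sum_{i\sim j}\ \sum_k|v_k|\min(z_{ki},z_{kj})_+ ,$$
where the first sum is over ordered pairs.

The mass adds up the neuron outputs without cancellation, so it can be enormous while $f_\theta$ is bounded. The quantity $\|\theta\|_H$ weights the amplitude $|v_k|\|w_k\|$ of a neuron by its margin on pairs of samples. It plays the role of the weight of Liang et al. (2025), which is essentially the squared firing frequency times the average margin. Any two samples of norm at most $\rho'<1$ satisfy $i\sim j$ for $H=(1+\rho')/(1-\rho')$.

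### 3.2 A budget for every iterate

**Theorem 2 (Budget along the run).** *Fix any inputs in $\mathbb B$, any responses, any width and any $\theta_0$. Let $\eta,R>0$, $H\ge1$ and $\delta\in(0,1)$. With probability at least $1-\delta$, the iterates (2) satisfy, simultaneously for all $t$ with $R_t\le R$,*
$$\|\theta_t\|_H\ \le\ 4\max\Big\{F_{\rm init},\ \frac{6\sqrt H}{\eta},\ 32HR\log\frac e\delta\Big\}.$$

This has the form of the stability budget: $1/\eta$ plus the size of the residuals. Spikes of order $1/\eta$ cost only a logarithm. Summing the changes made by individual steps would give a bound proportional to $tR$, and the theorem removes the factor $t$.

The term in $R$ is needed. Take $n=K=1$, $X_1=0$, $Y_1=1$, $v=\beta=0$ and $b=-Z<0$. After one step the norm is $2\eta Z^2$ and the residual is $2\eta Z^2+2\eta-1$, although $F_{\rm init}=0$.

### 3.3 The floor in the interior

**Theorem 3 (Interior floor at all times).** *Let the inputs be i.i.d. uniform on $\mathbb B$ and the responses follow (1), with a teacher of variation at most $V_*$. Fix $\rho\in(0,1)$ and let $J:=\{i:\|X_i\|\le\rho\}$. There are $C,n_0$ depending only on $(m,\rho)$ such that, for $n\ge n_0$, with probability at least $1-1/n$, simultaneously for all $t\ge0$,*
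$$L_J(\theta_t)\ \ge\ A^2\hat\varepsilon_J+\tfrac12E_J(\theta_t)-\Delta_t,$$
*where*
$$\Delta_t:=CA^2\Big(\frac{\Gamma_t}A\Big)^{\frac{2m}{2m+3}}n^{-\frac{m+3}{2m+3}}\log^2n,\qquad \Gamma_t:=A+V_*+F_{\rm init}+\frac1\eta+R_t .$$

The theorem places no condition on the run. The running envelope enters only as an observable number in the remainder.

**Recovery.** Any iterate with $L_J(\theta_t)\le A^2\hat\varepsilon_J+\varepsilon_{\rm opt}$ has clean error $E_J(\theta_t)\le2\Delta_t+2\varepsilon_{\rm opt}$. Since the bound is simultaneous in $t$, the iterate may be chosen after inspecting the whole run.

**Corollary 4 (Memorization requires a blow-up).** *In Theorem 3, fix $m,\rho,A,\varepsilon,V_*$ and $\gamma<(m+3)/(2m)$, and suppose $F_{\rm init}+1/\eta\le n^\gamma$. For large $n$, with probability at least $1-2/n$, every $t$ with $L_J(\theta_t)\le\frac12A^2\hat\varepsilon_J$ satisfies*
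$$R_t\ge\frac{n^{(m+3)/(2m)}}{\log^6n}\qquad\text{and}\qquad\max_{s\le t}L_n(\theta_s)\ge\frac{n^{3/m}}{\log^{12}n}.$$

With zero initial output weights, this covers every step size $\eta\ge n^{-1/2}$ in every fixed dimension.

### 3.4 The floor on the full sample

Theorem 2 must allow for runs whose residuals become tiny. While the loss stays bounded below, we can control the mass at individual samples.

**Theorem 5 (Mass along the run).** *Fix any inputs in $\mathbb B$, any responses, any width and any $\theta_0$. Let $\eta,R>0$, $\ell\in(0,R^2]$ and $\delta\in(0,1)$, and put*
$$\Lambda:=F_{\rm init}+7R+\frac{2R}{\eta^2\sqrt\ell},\qquad N:=\frac{20R^2}{\ell}\log\frac4\delta .$$
*Call $t$ admissible if $R_t\le R$ and $L_n(\theta_s)\ge\ell$ for all $s<t$. With probability at least $1-\delta$:*

*(a) every admissible $t$ satisfies $n^{-1}\sum_iF_i(t)\le\Lambda+2RN$;*

*(b) all but at most $nN$ admissible $t$ satisfy $\max_iF_i(t)\le\Lambda$.*

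In (a) a neuron is weighted by the first power of its firing frequency, whereas the stability budget uses the square. In (b) the exceptional iterates amount to at most $N$ epochs, however long the run is.

To obtain a floor, let
$$D_i:=\min_{\|u\|=1}\#\{j:u^\top(X_j-X_i)\ge0\}\in[1,n]$$
be the half-space depth of sample $i$, counted in samples.

**Theorem 6 (Full-sample floor for any design).** *Fix any inputs in $\mathbb B$ and any $\theta_0$. Let the responses follow (1), with $|f_0(X_i)|\le B_0$ for all $i$. Let $R\ge A$, $D\in[1,n]$ and $\delta\in(0,1)$. Take $\Lambda,N$ from Theorem 5 with $\ell=A^2\varepsilon/4$, and set*
$$\bar\Lambda:=\Lambda+2RN+B_0+A,\qquad \kappa:=\sqrt{8(m+1)\log(5n+5)+8\log(4/\delta)},$$
$$\Delta^{\rm all}:=6A\bar\Lambda\Big(\frac{\#\{i:D_i<D\}}n+\frac\kappa{\sqrt D}\Big),\qquad \Delta^{\rm most}:=\frac{6A\bar\Lambda\kappa}{n}\sum_i\frac1{\sqrt{D_i}} .$$
*Suppose $\Delta^{\rm all}\le A^2\varepsilon/4$. With probability at least $1-2\delta-e^{-\varepsilon n/8}$, every $t$ with $R_t\le R$ satisfies*
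$$L_n(\theta_t)\ \ge\ A^2\hat\varepsilon_n+E_n(\theta_t)-\Delta^{\rm all},$$
*and all but at most $nN$ of these $t$ satisfy the same inequality with $\Delta^{\rm most}$.*

The teacher needs no regularity here, and the design enters only through its depths. The lower bound on the loss assumed in Theorem 5 is now a consequence.

**Corollary 7 (Uniform ball).** *Let the inputs be i.i.d. uniform on $\mathbb B$ and the responses follow (1). Fix $m,\eta,A,\varepsilon$, a level $R\ge A$, and bounds on $|f_0|$ and $F_{\rm init}$. For large $n$, with probability at least $1-1/n$, every $t$ with $R_t\le R$ satisfies*
$$L_n(\theta_t)\ \ge\ A^2\hat\varepsilon_n+E_n(\theta_t)-\widetilde O\big(n^{-2/(m+5)}\big).$$
*For all but $O(n\log n)$ of these $t$, the remainder is $\widetilde O(n^{-2/(m+1)}+n^{-1/2})$.*

For $m\ge3$, no argument from bounded mass alone can improve the last exponent. Take $f_0=0$. Each corrupted vertex of the convex hull can be fitted by one neuron that has mass $A$ there and vanishes at all other samples. The expected fraction of vertices is of order $n^{-2/(m+1)}$ (Raynaud, 1970). We do not claim that SGD finds this network.

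### 3.5 Extensions

**Step-size schedules.** The proofs use only a lower bound on the step size. All results above therefore hold for any schedule $\eta_t\ge\eta$ chosen from the past.

**Logistic loss.** The mass bound has a counterpart for classification.

**Proposition 8.** *Let the inputs lie in $\mathbb B$ and the labels in $\{0,1\}$. Run single-sample SGD with step size $\eta$ on the loss $\log(1+e^f)-Yf$, and fix $M>0$. With probability at least $1-\delta$, every $t$ such that $|f_{\theta_s}(X_i)|\le M$ for all $i$ and all $s\le t$ satisfies*
$$\frac1n\sum_iF_i(t)\le F_{\rm init}+\frac{2M(1+e^M)}\eta+6M+4M\log\frac1\delta .$$

## 4 Discussion

**What is not proved.** We give no bound on $R_t$. Rare sequences of samples may produce large spikes in a long run, and our bounds weaken from then on. We also do not show that SGD learns the teacher. As in Anonymous (2026), recovery is conditional on the loss coming down to the corruption energy.

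**Why one sample per step.** A batch contains residuals of both signs, so the movements of different neurons can cancel and Lemma B.1 no longer applies. Our theorems do not cover minibatch or full-batch training.

**Role of the geometry.** The dynamical bounds hold for every design in $\mathbb B$, but the floors need depth. Distinct points on a sphere all have $D_i=1$, and Theorem 6 then says nothing. This agrees with the flat interpolants of Liang et al. (2026).

**Relation to earlier work.** Theorem 3 has the exponent in $n$ of Anonymous (2026), although we do not track that paper's finer dependence on $\varepsilon$. The full-sample rate $n^{-1/(2m+4)}$ comes from Liang et al. (2025; 2026), who also prove a lower bound of order $n^{-2/(m+1)}$. Their statements concern the generalization gap of all stable parameters with bounded outputs, while Corollary 7 concerns the training loss of SGD iterates.

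The form of the floor is taken from Anonymous (2026). Depth and the affine reduction in the interior come from Liang et al. (2026). The arithmetic–geometric mean step in Lemma B.1 is a finite-step version of the one in Mulayoff et al. (2021). The contribution here is the control of the nonlinear trajectory in Theorems 2 and 5, and the floors that follow from it.

## A How to Read the Proofs

Appendix B proves one deterministic lemma about a step and one probabilistic lemma about sampling. Appendix C combines them to prove Theorem 2. Appendix D uses the same two lemmas for Theorem 5 and Proposition 8. In these three appendices the data and $\theta_0$ are fixed, and $\mathcal F_t:=\sigma(I_0,\dots,I_{t-1})$. Appendix E adds the corruption model and proves the floors.

## B Shared Tools

### B.1 One step

Put
$$P_{ij}:=\sum_k|v_k|\min(z_{ki},z_{kj})_+ .$$
Then $P_{ij}=P_{ji}$, $P_{ii}=F_i$ and $0\le P_{ij}\le F_i$.

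**Lemma B.1 (No cancellation).** *Let $\theta'=\theta+a\nabla_\theta f_\theta(X_l)$ with $a\in\mathbb R$, and let $d_j:=|f_{\theta'}(X_j)-f_\theta(X_j)|$. For all $i,j$:*

*(i) $d_j\ge|a|$;*

*(ii) $d_j\ge\min\{\frac12,\ |a|\sqrt{2g_{lj}}\}\,P_{lj}$;*

*(iii) if $H\ge1$ and $g_{li}\le Hg_{lj}$, then $|P'_{ij}-P_{ij}|\le Hd_j$. In particular $|F_j'-F_j|\le d_j$.*

*Proof.* *Step 1 (signs).* A neuron with $z_{kl}\le0$ does not move and contributes nothing to $P_{lj}$. For any other neuron, dropping the index $k$,
$$v'=v+az_l,\qquad z_j'=z_j+av\,g_{lj}.$$
Its output at $X_j$ changes by
$$az_l(z_j')_++v\big[(z_j')_+-(z_j)_+\big].$$
Since $g_{lj}\ge0$ and the ReLU is nondecreasing, each of the two terms is zero or has the sign of $a$. The output bias changes by $a$. Hence
$$d_j=|a|+\sum_{k:\,z_{kl}>0}d_{kj},\qquad d_{kj}:=|a|z_l(z_j')_++|v|\,\big|(z_j')_+-(z_j)_+\big|. \tag{3}$$
This proves (i).

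*Step 2 (lower bound).* Only neurons with $z_l,z_j>0$ contribute to $P_{lj}$. If $z_j'\le z_j/2$, the second term of $d_{kj}$ is at least $|v|z_j/2$. Otherwise the neuron stays active at $X_j$, and
$$d_{kj}=|a|\big(z_lz_j'+v^2g_{lj}\big)\ge2|a||v|\sqrt{g_{lj}z_lz_j'}\ge|a|\sqrt{2g_{lj}}\;|v|\min(z_l,z_j).$$
Summing over neurons gives (ii).

*Step 3 (change of a pair).* Let $\zeta:=\min(z_i,z_j)_+$ and $s:=|av|g_{lj}$. The preactivation $z_j$ moves by $s$, and $z_i$ moves by at most $Hs$. Thus $|\zeta'-\zeta|\le Hs$. Also $|\zeta'-\zeta|\le\max(\zeta,\zeta')\le\max(z_j,z_j')_+$. Since
$$\big|(z_j')_+-(z_j)_+\big|=\min\{s,\ \max(z_j,z_j')_+\},$$
we get $|\zeta'-\zeta|\le H|(z_j')_+-(z_j)_+|$. Using $\zeta'\le(z_j')_+$,
$$\big||v'|\zeta'-|v|\zeta\big|\le|a|z_l\,\zeta'+|v|\,|\zeta'-\zeta|\le Hd_{kj}.$$
Sum over neurons and use (3). The last claim is the case $i=j$, $H=1$. □

For SGD we apply the lemma with $l=I_t$ and $a=-2\eta r_l(t)$, and write $d_j(t)$ for the change at step $t$. Note that
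$$d_j(t)\le|r_j(t)|+|r_j(t+1)|, \tag{4}$$
which is at most $2R$ when $R_{t+1}\le R$.

### B.2 Sampling

The next lemma is a standard time-uniform Chernoff bound.

**Lemma B.2.** *Let $Z_t\in[0,b]$ be $\mathcal F_{t+1}$-measurable. With probability at least $1-\delta$, for all $t$,*
$$\sum_{s<t}\mathbb E[Z_s\mid\mathcal F_s]\le2\sum_{s<t}Z_s+2b\log(1/\delta).$$

*Proof.* On $[0,1]$ we have $e^{-x}\le1-x/2$. Hence $\mathbb E[e^{-Z_s/b}\mid\mathcal F_s]\le\exp(-\mathbb E[Z_s\mid\mathcal F_s]/(2b))$. It follows that
$$\exp\Big(\frac1b\sum_{s<t}\big(\tfrac12\mathbb E[Z_s\mid\mathcal F_s]-Z_s\big)\Big)$$
is a nonnegative supermartingale starting at $1$. By Ville's maximal inequality, the probability that it ever exceeds $1/\delta$ is at most $\delta$. □

## C Proof of Theorem 2

Put
$$\lambda:=\max\{F_{\rm init},\ 6\sqrt H/\eta,\ 32HR\log(e/\delta)\},\qquad W_*:=4R\log(e/\delta),$$
so that $2HW_*\le\lambda/4$. Let $Q_{ij}:=\mathbf 1\{i\sim j\}P_{ij}$. If $l\sim j$, then $g_{lj}\ge g_{ll}/H\ge1/H$. With $l=I_t$, Lemma B.1 therefore gives, for all $i,j$,
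$$d_j(t)\ge\min\big\{\tfrac12,\ 2\eta|r_l(t)|\sqrt{2/H}\big\}\,Q_{lj}(t),\qquad|Q_{ij}(t+1)-Q_{ij}(t)|\le Hd_j(t). \tag{5}$$

*Step 1 (sets of large degree).* Regard $Q$ as a weighted graph. For a nonempty set $U$ of samples, define its minimum degree
$$q_U(t):=\min_{i\in U}\frac1n\sum_{j\in U}Q_{ij}(t).$$
By (5),
$$|q_U(t+1)-q_U(t)|\le\frac Hn\sum_{j\in U}d_j(t). \tag{6}$$
Let $\mathcal U_t$ be the union of all $U$ for which $q_U(s)\ge\lambda$ at some time $s\le t$. This set may be empty. It is $\mathcal F_t$-measurable and increases with $t$. Define
$$\mu_t:=\frac1n\sum_{j\in\mathcal U_t}|r_j(t)|,\qquad\bar d_t:=\frac1n\sum_{j\in\mathcal U_t}d_j(t),\qquad W_t:=\sum_{s\le t}\mu_s .$$
By (4) and $\mathcal U_s\subseteq\mathcal U_{s+1}$, we have $\bar d_s\le\mu_s+\mu_{s+1}$. Thus
$$\sum_{s<t}\bar d_s\le2W_t. \tag{7}$$

*Step 2 (large degrees persist).* Suppose $W_t\le W_*$ and $l\in\mathcal U_t$. Choose $U\ni l$ and $s\le t$ with $q_U(s)\ge\lambda$. Then $U\subseteq\mathcal U_p$ for all $p\ge s$, so (6) and (7) give
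$$\frac1n\sum_{j\in\mathcal U_t}Q_{lj}(t)\ge q_U(t)\ge\lambda-2HW_t\ge\lambda/2 .$$

*Step 3 (drawn residuals are amplified).* Let
$$Z_t:=\mathbf 1\{R_t\le R\}\,\mathbf 1\{I_t\in\mathcal U_t\}\,|r_{I_t}(t)|\in[0,R].$$
If $W_t\le W_*$, then (5) and Step 2 give
$$\bar d_t\ge\min\big\{\lambda/4,\ \eta\lambda\sqrt{2/H}\,Z_t\big\}\ge8Z_t. \tag{8}$$
The last inequality uses $\lambda/4\ge8R$ and $\eta\lambda\sqrt{2/H}\ge6\sqrt2>8$.

*Step 4 (the total residual is bounded).* We have $\mathbb E[Z_t\mid\mathcal F_t]=\mathbf 1\{R_t\le R\}\mu_t$. Work on the event of Lemma B.2 with $b=R$. We show by induction that $W_t\le W_*$ whenever $R_t\le R$.

Suppose $R_t\le R$ and $W_s\le W_*$ for all $s<t$; the second condition is empty at $t=0$. By (8) and (7), $\sum_{s<t}Z_s\le W_t/4$. Since $\mu_t\le R$,
$$W_t\le R+\sum_{s<t}\mu_s\le R+\tfrac12W_t+2R\log(1/\delta).$$
Hence $W_t\le2R+4R\log(1/\delta)\le W_*$.

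*Step 5 (no minimum degree exceeds $2\lambda$).* Let $R_t\le R$ and suppose $q_U(t)\ge\lambda$. Let $s$ be the smallest time such that $q_U\ge\lambda$ at all of $s,\dots,t$. If $s=0$, then $q_U(s)\le F_{\rm init}\le\lambda$. Otherwise $q_U(s-1)<\lambda$, and (4) and (6) give $q_U(s)\le\lambda+2HR$. From time $s$ on, $U$ is contained in the accumulated set. By (6), (7) and Step 4,
$$q_U(t)\le\lambda+2HR+2HW_*\le2\lambda .$$
Thus $q_U(t)\le2\lambda$ for every nonempty $U$.

*Step 6 (peeling).* We use the smallest-degree ordering from graph theory (Matula & Beck, 1983). Start with $U_1=\{1,\dots,n\}$. Let $i_p$ attain the minimum in $q_{U_p}(t)$, and set $U_{p+1}=U_p\setminus\{i_p\}$. Charge each pair to the endpoint removed first. Since $Q$ is symmetric and nonnegative,
$$\|\theta_t\|_H=\frac1{n^2}\sum_{i,j}Q_{ij}(t)\le\frac2n\sum_{p=1}^nq_{U_p}(t)\le4\lambda .\qquad\square$$

## D Proofs of the Mass Bounds

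### D.1 Proof of Theorem 5

We use three terms.

- Sample $i$ is *heavy* at time $s$ if $F_i(s)>\Lambda$. Let $\phi_s$ be the fraction of heavy samples.
- It is *primed* if $F_i(s)\ge\Lambda-2R$ and $|r_i(s)|\ge\eta\sqrt{\ell/2}$. Let $\pi_s$ be the fraction of primed samples.
- Step $s$ is *strong* if $|r_{I_s}(s)|\ge\sqrt{\ell/2}$.

Apply Lemma B.2, with $b=1$ and failure probability $\delta/2$, to each of the sequences $\mathbf 1\{I_s\text{ is primed at time }s\}$ and $\phi_s\mathbf 1\{s\text{ is strong}\}$. Work on both events. Put $u:=\log(2/\delta)$ and fix an admissible $t$.

*Step 1 (primed samples are not drawn).* If $l=I_s$ is primed, Lemma B.1(ii) with $j=l$ and $g_{ll}\ge1$ gives
$$d_l(s)\ge\min\{\tfrac12,\ 2\eta^2\sqrt\ell\}\,(\Lambda-2R)>2R .$$
By (4) this cannot happen for $s<t$. Lemma B.2 then gives $\sum_{s<t}\pi_s\le2u$, so $\sum_{s\le t}\pi_s\le1+2u$.

*Step 2 (strong steps prime heavy samples).* Let $s<t$ be strong. By Lemma B.1(i), every prediction moves by at least $2\eta\sqrt{\ell/2}$. Each sample therefore has a residual of size at least $\eta\sqrt{\ell/2}$ at time $s$ or at time $s+1$. By Lemma B.1(iii), its mass changes by at most $2R$. So a sample that is heavy at time $s$ is primed at time $s$ or $s+1$, and
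$$\sum_{s<t}\phi_s\mathbf 1\{s\text{ is strong}\}\le\sum_{s<t}(\pi_s+\pi_{s+1})\le2+4u .$$

*Step 3 (strong steps are frequent).* For $s<t$,
$$\ell\le L_n(\theta_s)\le\ell/2+R^2\,\mathbb P(s\text{ is strong}\mid\mathcal F_s).$$
The conditional probability is thus at least $\ell/(2R^2)$. Lemma B.2 and Step 2 give $\frac{\ell}{2R^2}\sum_{s<t}\phi_s\le4+10u$. Since $\phi_t\le1\le R^2/\ell$,
$$\sum_{s\le t}\phi_s\le\frac{R^2}\ell(9+20u)\le N. \tag{9}$$

*Step 4 (conclusion).* The admissible times form an initial segment. Each one with a heavy sample contributes at least $1/n$ to (9), which proves (b).

For (a), no sample is heavy at time $0$, and each mass grows by at most $2R$ per step. Counting from the last time at which $i$ was not heavy,
$$F_i(t)\le\Lambda+2R\cdot\#\{s\le t:\ i\text{ is heavy at time }s\}. \tag{10}$$
Average over $i$ and use (9). □

### D.2 Proof of Proposition 8

The update has the form of Lemma B.1, with $|a|\ge\eta/(1+e^M)$ while the outputs are bounded by $M$. Call a sample heavy if its mass exceeds
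$$\Lambda:=F_{\rm init}+4M+2M(1+e^M)/\eta .$$
By Lemma B.1(ii), drawing a heavy sample moves its prediction by more than $2M$. No heavy sample is therefore drawn before time $t$. By Lemma B.2, the fractions of heavy samples at times $s\le t$ sum to at most $1+2\log(1/\delta)$. Now average (10), with $M$ in place of $R$. □

## E Proofs of the Floors

Expanding the square, with $u_i:=f_\theta(X_i)-f_0(X_i)$, gives the identity used by Anonymous (2026):
$$L_J(\theta)=A^2\hat\varepsilon_J+E_J(\theta)-\frac2{|J|}\sum_{i\in J}\xi_iu_i. \tag{11}$$
It remains to bound the last sum. Vector norms below are unnormalized.

### E.1 Two concentration facts

**Lemma E.1 (Unions of subspaces).** *Fix at most $p$ subspaces of dimension at most $q$, independently of $\xi$. With probability at least $1-\delta$, every $y$ in their union satisfies*
$$|\langle\xi,y\rangle|\le A\sqrt{8q\log5+8\log(p/\delta)}\ \|y\|_2 .$$

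*Proof.* The unit sphere of each subspace has a $\frac12$-net of at most $5^q$ points. The supremum of $|\langle\xi,\cdot\rangle|$ on the sphere is at most twice the maximum of $\langle\xi,\cdot\rangle$ on the net. For a unit vector $y$, Hoeffding's inequality gives $\mathbb P(\langle\xi,y\rangle>s)\le e^{-s^2/(2A^2)}$. Take a union bound. □

Call $((w^\top X_i-b)_+)_{i\le n}$ a *neuron vector*. The all-ones vector is one of them. By Sauer's lemma, half-spaces cut the sample in at most $(n+1)^{m+1}$ ways. The neuron vectors therefore lie in at most $(n+1)^{m+1}$ subspaces of dimension at most $m+1$. The same is true of their images under any fixed linear map.

**External input E.2 (Relative VC deviations).** For a class of sets of VC dimension $d\ge1$ and $n\ge2$ i.i.d. points with law $P$, with probability at least $1-n^{-2}$, every set $G$ in the class satisfies
$$\tfrac12nP(G)-Cd\log n\ \le\ \#\{i:X_i\in G\}\ \le\ 2nP(G)+Cd\log n, \tag{12}$$
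with an absolute constant $C$. This follows from Boucheron et al. (2005, Theorem 5.1), Sauer's lemma and the inequality $2\sqrt{xy}\le x/2+2y$.

For uniform inputs we work on the event that (12) holds for balls, their complements, half-spaces and slabs. From here on, constants $c,C>0$ depend only on $m$ and, where it appears, $\rho$.

### E.2 Proof of Theorem 3

By (12), $|J|\ge cn$ for large $n$. All vectors in this proof are indexed by $J$.

*Step 1 (from the budget to variation).* Put $\tau:=(1-\rho)/8$, $\rho':=\rho+4\tau$ and $H:=(1+\rho')/(1-\rho')$. A neuron whose kink misses $\rho\mathbb B$, or with $w_k=0$, is affine on $\rho\mathbb B$.

For any other neuron, $|b_k|\le\rho\|w_k\|$. The ball of radius $\tau$ centered at $(\rho+3\tau)w_k/\|w_k\|$ lies in $\rho'\mathbb B$, and the preactivation is at least $2\tau\|w_k\|$ on it. By (12) this ball contains at least $n\tau^m/4$ samples, and any two of them satisfy $i\sim j$. The neuron therefore contributes at least
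$$(\tau^m/4)^2\cdot2\tau\,|v_k|\|w_k\|$$
to $\|\theta\|_H$. Hence $f_\theta$ has variation at most $C\|\theta\|_H$ on $\rho\mathbb B$.

*Step 2 (an offset inequality).* We show that, with probability $1-O(n^{-2}\log n)$, for all $V\ge A$ and all sample vectors $u$ of functions of variation at most $V$ on $\rho\mathbb B$,
$$2\langle\xi,u\rangle\le\tfrac12\|u\|_2^2+CA^2(V/A)^{\frac{2m}{2m+3}}\,n^{\frac m{2m+3}}\log n. \tag{13}$$
For every $u$ we have the elementary bound
$$2\langle\xi,u\rangle\le\tfrac12\|u\|_2^2+2nA^2. \tag{14}$$
This gives (13) when $V\ge An^{(m+3)/(2m)}$. By rounding up, it suffices to treat the $O(\log n)$ values $V=2^jA\le2An^{(m+3)/(2m)}$ with $j\ge0$.

Fix one of them and let
$$h:=\big(A/(V\sqrt n)\big)^{2/(2m+3)}\in[1/(2n),\,1].$$
Partition $\mathbb R^m$ into cubes of side $h$. Let $\Pi$ be the orthogonal projection onto the sample vectors that are affine on each cube. Its rank is at most $Ch^{-m}$.

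Let $y$ be a neuron vector with $\|w\|=1$. Setting it to zero on the cubes that meet its kink produces a vector in the range of $\Pi$. The altered coordinates have size at most $\sqrt m\,h$, and their inputs lie in a slab of width $2\sqrt m\,h$. By (12) there are at most $Cnh\log n$ of them. Thus
$$\|(I-\Pi)y\|_2\le Ch^{3/2}\sqrt{n\log n}.$$
The power $3/2$ is the familiar one from ReLU approximation (Bach, 2017).

Apply Lemma E.1 with $\delta=n^{-2}$, once to the range of $\Pi$ and once to the vectors $(I-\Pi)y$. The map $I-\Pi$ annihilates affine functions. Integrating over the representation of $u$ therefore gives
$$|\langle\xi,\Pi u\rangle|\le CA\sqrt{h^{-m}+\log n}\ \|u\|_2,$$
$$|\langle\xi,(I-\Pi)u\rangle|\le CAV\sqrt n\,h^{3/2}\log n=CA^2h^{-m}\log n .$$
Young's inequality and $h^{-m}=(V/A)^{2m/(2m+3)}n^{m/(2m+3)}$ yield (13).

*Step 3 (assembly).* Conditionally on the data, apply Theorem 2 with $\delta=n^{-2}$ and $R=2^jA$, for $0\le j\le\lceil2\log_2n\rceil$. Every $t$ with $R_t\le An^2$ then has $\|\theta_t\|_H\le C\Gamma_t\log n$. By Step 1, $f_{\theta_t}-f_0$ has variation at most $C\Gamma_t\log n$ on $\rho\mathbb B$. Inserting (13) into (11) proves the claim for these $t$.

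If $R_t>An^2$, then $\Delta_t\ge CA^2$ because $(m+3)/(2m)\le2$, and (14) suffices. The total failure probability is $O(n^{-2}\log n)$, which is at most $1/n$ for large $n$. □

*Proof of Corollary 4.* Since $|J|\ge cn$, a Chernoff bound gives $\hat\varepsilon_J\ge\varepsilon/2$ outside a further event of probability $1/n$. If $L_J(\theta_t)\le\frac12A^2\hat\varepsilon_J$, Theorem 3 forces $\Delta_t\ge A^2\varepsilon/4$. As $(2m+3)/m\le5$, this gives
$$\Gamma_t\ge c'\,n^{(m+3)/(2m)}/\log^5n,$$
where $c'>0$ depends only on the fixed parameters. The terms of $\Gamma_t$ other than $R_t$ are of smaller polynomial order, which proves the bound on $R_t$. Finally, $\max_{s\le t}L_n(\theta_s)\ge R_t^2/n$. □

### E.3 Proof of Theorem 6

Let $J:=\{i:D_i\ge D\}$.

*Step 1 (depth compares norms).* Let $y$ be a neuron vector. For each $i$, at least $D_i$ coordinates of $y$ are at least $y_i$. Hence $y_i\le\|y\|_1/D_i$ and $y_i\le\|y\|_2/\sqrt{D_i}$. Multiply by $y_i$, then sum over $J$ in the first case and over all $i$ in the second:
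$$\|y\mathbf 1_J\|_2\le\frac{\|y\|_1}{\sqrt D},\qquad\|y\|_2\le\sum_i\frac{y_i}{\sqrt{D_i}}. \tag{15}$$

*Step 2 (the events).* Apply Lemma E.1 to the neuron vectors, the teacher's vector, and their restrictions to $J$. These lie in at most $4(n+1)^{m+1}$ subspaces of dimension at most $m+1$. With probability at least $1-\delta$, each such vector satisfies $|\langle\xi,y\rangle|\le A\kappa\|y\|_2$.

We also work on the event of Theorem 5 and on the event $\hat\varepsilon_n\ge\varepsilon/2$. The latter fails with probability at most $e^{-\varepsilon n/8}$.

*Step 3 (admissible times).* Let $t$ be admissible and put $\bar F:=\Lambda+2RN$. For each $i$ we have $|\beta|\le|Y_i|+|r_i|+F_i$. Averaging and using Theorem 5(a) gives $|\beta|\le\bar\Lambda+R$. Hence
$$\bar F+|\beta|+B_0\le3\bar\Lambda .$$
Sum the first bound in (15) over the neurons, treating $\beta$ as one more neuron. The teacher's vector has norm at most $B_0\sqrt n\le B_0n/\sqrt D$. We obtain
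$$\Big|\frac1n\sum_{i\in J}\xi_iu_i\Big|\le\frac{A\kappa(\bar F+|\beta|+B_0)}{\sqrt D}\le\frac{3A\kappa\bar\Lambda}{\sqrt D}.$$
Outside $J$ we use $|\xi_iu_i|\le A(R+A)\le A\bar\Lambda$. Identity (11) on the full sample now gives the floor with remainder $\Delta^{\rm all}$.

By Theorem 5(b), all but $nN$ admissible times also have $\max_iF_i\le\Lambda$. At those times we use the second bound in (15), together with $\sqrt n\le\sum_iD_i^{-1/2}$ for the teacher:
$$\Big|\sum_i\xi_iu_i\Big|\le A\kappa(\Lambda+|\beta|+B_0)\sum_iD_i^{-1/2}.$$
This gives the floor with remainder $\Delta^{\rm most}$.

*Step 4 (every time with $R_t\le R$ is admissible).* Time $0$ is admissible if $R_0\le R$. If $t$ is admissible, Step 3 gives
$$L_n(\theta_t)\ge A^2\varepsilon/2-\Delta^{\rm all}\ge\ell .$$
So $t+1$ is admissible whenever $R_{t+1}\le R$. Induction completes the proof. □

### E.4 Proof of Corollary 7

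Put $h_i:=1-\|X_i\|$. A closed half-space whose boundary passes through $X_i$ contains a cap of height $h_i$. The slice of $\mathbb B$ at distance $s\le1$ from a pole has radius at least $\sqrt s$, so this cap has probability at least $ch_i^{(m+1)/2}$. By (12) and $D_i\ge1$,
$$nh_i^{(m+1)/2}\le C(D_i+\log n)\le CD_i\log n .$$
Samples with $D_i\le D$ therefore lie in a boundary shell of width at most $C(D\log n/n)^{2/(m+1)}$. A shell of width $h$ has probability at most $mh$. Applying (12) to shells gives, for all $D\ge1$,
$$\frac{\#\{i:D_i\le D\}}n\le C\Big(\frac{D\log n}n\Big)^{2/(m+1)}. \tag{16}$$

Apply Theorem 6 conditionally on the inputs, with $\delta=n^{-2}$ and $D=n^{4/(m+5)}$. At fixed parameters, $N$ and $\bar\Lambda$ are $O(\log n)$, and $\kappa=O(\sqrt{\log n})$. By (16), $\Delta^{\rm all}=\widetilde O(n^{-2/(m+5)})$, which is below $A^2\varepsilon/4$ for large $n$.

Grouping the depths dyadically and using (16) again,
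$$\frac1n\sum_iD_i^{-1/2}\le C\sum_{1\le2^j\le2n}2^{-j/2}\Big(\frac{2^j\log n}n\Big)^{2/(m+1)}=\widetilde O\big(n^{-2/(m+1)}+n^{-1/2}\big).$$
This bounds $\Delta^{\rm most}$. The number of exceptional iterates is at most $nN=O(n\log n)$, and the total failure probability is at most $3n^{-2}+e^{-\varepsilon n/8}\le1/n$ for large $n$. □
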